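\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vac}{vac}
\DeclareMathOperator{\vect}{vec}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbb K}
\newcommand{\FF}{\mathbb F}
\newcommand{\LL}{\mathbb L}
\newcommand{\WW}{\mathbb W}
\newcommand{\cS}{\mathcal S}
\newcommand{\mm}{\mathsf m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Non-Convergence of Alternating Two-Mode Discriminant Analysis:\\ Data without Fixed Points and a Sharp Dichotomy in a Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

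\begin{document}
\maketitle

\begin{abstract}
Two-dimensional linear discriminant analysis (2D-LDA) and its tensor form DATER solve a ratio-trace problem for each mode in turn. Experiments have long shown that these iterations need not settle. This paper gives two rigorous explanations for data with two modes. First, whenever both modes are reduced and the target size is not $1\times1$, there is an open set of data, with sufficiently many classes, on which the iteration has no fixed point. Second, the failure is typical in a Gaussian model with white within-class noise, a few informative rows and columns, and reduced dimensions that exceed their numbers. We let the number of classes, and then the image size, tend to infinity. Unless two explicit numbers, one for each mode, are equal, each of the first $T$ sweeps turns the subspaces by an angle bounded below independently of $T$. If they are equal, the total normalized gain in the criterion is bounded independently of $T$. The proof reduces the iteration to a Gaussian two-player game. If the payoff correlation lies strictly between zero and one, then no adaptive method finds an approximate stationary point of this game from a bounded number of the players' own payoff matrices.
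\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020)} 65F15 $\cdot$ 62H30 $\cdot$ 60B20

\section{Introduction}\label{sec1}

Discriminant analysis of images is often carried out without vectorization. One seeks a left projection $L$ and a right projection $R$, and replaces an image $D$ by $L^\top DR$. The classical algorithms are 2D-LDA, due to Ye, Janardan and Li \cite{Ye}, and DATER, due to Yan \emph{et al.} \cite{Yan}. They coincide for two modes. With one projection frozen, the other is obtained from a ratio-trace problem, that is, from one small generalized eigenproblem.

These iterations are known to oscillate. Li and Wu \cite{LiWu} name this failure, and the resulting lack of a stopping rule, among the drawbacks of existing multilinear methods. Several remedies have been proposed. Tao \emph{et al.} \cite{Tao} used a difference of traces, and Wang \emph{et al.} \cite{Wang} used the trace ratio (see also \cite{Ngo}). Luo, Ding and Huang \cite{Luo} pointed out that the two half-steps optimize different functions and introduced a symmetric criterion. Li and Schonfeld \cite{LiS} developed a constrained variant. Convergence theory for alternating tensor methods, such as \cite{LiWangYang}, rests on an objective that every half-step improves.

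The absence of a common objective does not by itself imply divergence. To our knowledge, the evidence for the failure of the original iteration has been numerical. It has not been clear whether there is always a fixed point to converge to, whether the failure requires ill-conditioned scatter matrices, or whether more data would remove it.

Related questions occur in statistical physics. Crisanti and Sompolinsky \cite{CS} and Cugliandolo \emph{et al.} \cite{CKLP} argued, without rigorous proof, that weak non-gradient forces keep certain disordered systems from relaxing. Galla and Farmer \cite{GF} studied chaotic learning in random games with correlated payoffs. Ben Arous, Fyodorov and Khoruzhenko \cite{BFK} counted the equilibria of random non-gradient fields, but a count does not tell whether an iteration reaches one. For gradient systems, Huang and Sellke \cite{HS} determined the energies that Lipschitz algorithms can reach.

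The contributions of this paper are the following.
\begin{itemize}
\item We prove a sharp dichotomy in a Gaussian model with white noise, in which both reduced dimensions exceed the numbers of informative rows and columns (Theorem~\ref{thm:main}). Each mode has a background eigenvalue, $\lambda$ or $\lambda'$. If $\lambda\neq\lambda'$, however small the difference, the steps and the normalized gains of the iteration stay bounded away from zero. If $\lambda=\lambda'$, the normalized gains have a bounded sum. The statement concerns any fixed number of sweeps, in the limit of many classes and then of large images, and its constants do not depend on the number of sweeps.
\item The main step is a lower bound for the limiting Gaussian game (Theorem~\ref{thm:game}). It covers every adaptive method that evaluates each player's own payoff matrix a bounded number of times, with no continuity assumption and no limit on other computation. It holds for every payoff correlation in $(0,1)$ and fails at correlation one.
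\item At finite size, with both modes reduced and sufficiently many classes, a fixed point exists for all nondegenerate data exactly when the target size is $1\times1$ (Theorem~\ref{thm:finite}).
\end{itemize}

The proof uses Gaussian conditioning, as in Bolthausen \cite{Bolt}, and the strong convergence of Gaussian matrices \cite{HT,Schultz}. The continuous family of projections in Section~\ref{sec4.2} is an operator analogue of the correlated ensembles in \cite{HS}. The new ingredient is the rigidity argument of Lemma~\ref{lem:rigid}.

Section~\ref{sec2} fixes the notation and recalls the iteration. Section~\ref{sec3} reduces it to a game and constructs data without fixed points. Section~\ref{sec4} proves the lower bound for the game, and Section~\ref{sec5} derives the dichotomy. Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

\subsection{Notations}
The space $\Sym_n$ of real symmetric $n\times n$ matrices carries the Frobenius inner product. For a subspace $\WW$, $\Sym(\WW)$ consists of the symmetric matrices with range in $\WW$. A \emph{frame} is a matrix with orthonormal columns. An $n\times k$ frame is \emph{dominant} for $A\in\Sym_n$ if it spans an invariant subspace belonging to the $k$ largest eigenvalues. The quantity $\sin\angle(L,\tilde L)$ is the spectral norm of the difference of the orthogonal projectors onto the two column spaces. The symbol $o_P(1)$ denotes a quantity whose norm tends to zero in probability. A prime always refers to the second mode.

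\subsection{The alternating iteration}
The data are matrices $D_{ij}\in\R^{N\times N'}$, where $i=1,\dots,c$ is the class and $j=1,\dots,s$ is the sample, with $s\ge2$. Let $\bar D_i$ be the class means and $\bar D$ the overall mean. The scatter operators on $\R^N\otimes\R^{N'}$ are
\begin{align*}
\cS_b&=\frac{s}{c-1}\sum_i\vect(\bar D_i-\bar D)\vect(\bar D_i-\bar D)^\top,\\
\cS_w&=\frac1{c(s-1)}\sum_{i,j}\vect(D_{ij}-\bar D_i)\vect(D_{ij}-\bar D_i)^\top .
\end{align*}
For a symmetric operator $\cS$, define $\cS[Q]\in\Sym_N$ and $\cS[P]'\in\Sym_{N'}$ by
\[
\ip{\cS[Q]}{P}=\ip{\cS[P]'}{Q}=\tr\bigl(\cS(P\otimes Q)\bigr),\qquad P\in\Sym_N,\ Q\in\Sym_{N'}.
\]
Thus $\cS_b[RR^\top]$ and $\cS_w[RR^\top]$ are the usual scatter matrices of the images $D_{ij}R$. We assume $\cS_w\succ0$, $1\le d<N$ and $1\le d'<N'$.

\begin{alg}[2D-LDA, or DATER with two modes \cite{Ye,Yan}]\label{alg}
Given a nonzero $R_0\in\R^{N'\times d'}$, repeat the following sweep for $t=1,2,\dots$.
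\begin{enumerate}
\item Let $L_t$ consist of $d$ leading eigenvectors of the pencil $(\cS_b[Q],\cS_w[Q])$, where $Q=R_{t-1}R_{t-1}^\top$.
\item Let $R_t$ consist of $d'$ leading eigenvectors of the pencil $(\cS_b[P]',\cS_w[P]')$, where $P=L_tL_t^\top$.
\end{enumerate}
\end{alg}

The eigenvectors are taken orthogonal with respect to the second matrix of the pencil. They may be scaled to unit Euclidean length, or to unit length with respect to that matrix, or be orthonormalized. All our results hold for each of these conventions and for any measurable way of breaking ties. A scalar factor in $L_t$ or $R_t$ has no effect, so we normalize $\|L_t\|_F^2=d$ and $\|R_t\|_F^2=d'$.

A \emph{fixed point} is a pair $(L,R)$ in which each member is an admissible update for the other. Step 1 maximizes the ratio trace
\[
J(L;R)=\tr\Bigl(\bigl(L^\top\cS_w[RR^\top]L\bigr)^{-1}L^\top\cS_b[RR^\top]L\Bigr).
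\]
Natural stopping tests monitor the angle between successive iterates or the \emph{gain}
\[
g_t=J(L_{t+1};R_t)-J(L_t;R_t)\ge0 .
\]

\subsection{Gaussian matrices and Fock space}
A \emph{GOE matrix} is $\sqrt{2/n}$ times a standard Gaussian vector of $\Sym_n$. Consider the real Hilbert space whose orthonormal basis consists of all words in the letters $0,\dots,j-1$, including the empty word $\emptyset$. Let $\mathsf c_q$ be the isometry that prefixes the letter $q$, and put $z_q=\mathsf c_q+\mathsf c_q^*$. For a noncommutative monomial $\mm$, put $\vac(\mm)=\ip{\emptyset}{\mm(z)\emptyset}$.

We write $\FF_j$ for the tensor product of this space with $L^2[0,1]$, and let the operators act on the first factor. Thus $L^2[0,1]=\FF_0\subset\FF_1\subset\cdots$.

\begin{theorem}[\cite{AGZ,Schultz}]\label{thm:strong}
Let $Z_0,\dots,Z_{j-1}$ be independent GOE matrices of order $n\to\infty$. Then $n^{-1}\tr\mm(Z)\to\vac(\mm)$ in $L^2$ for every monomial $\mm$. Moreover, $\|\Phi(Z)\|_2\le\|\Phi(z)\|+o_P(1)$ for every fixed square matrix $\Phi$ of noncommutative polynomials.
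\end{theorem}

Schultz states the almost sure convergence of the norm for a single polynomial. The matrix case follows because a $*$-homomorphism of $C^*$-algebras remains contractive on matrices. Applying the theorem to $\|\Phi(z)\|I-\Phi$, we obtain for self-adjoint $\Phi$
\begin{equation}\label{eq:pos}
\Phi(z)\succeq0\quad\Longrightarrow\quad\Phi(Z)\succeq-o_P(1)I .
\end{equation}

\section{Reduction to a two-player game}\label{sec3}

\subsection{A model with informative rows and columns}\label{sec3.1}
Write
\[
N=r+n,\qquad N'=r'+n',\qquad d=r+k,\qquad d'=r'+k',
\]
with $r,r'\ge0$ and $k,k'\ge1$. The first $r$ rows and the first $r'$ columns are \emph{informative} and have type $1$. The others form the \emph{background} and have type $0$. Fix numbers $\beta_{ab}\ge1$, $a,b\in\{0,1\}$, with $\beta_{1b}>\beta_{0b}$ and $\beta_{a1}>\beta_{a0}$. Let $\Sigma$ be the diagonal operator on $\R^N\otimes\R^{N'}$ whose entry at a pixel of row type $a$ and column type $b$ is $\beta_{ab}$.

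\begin{definition}\label{def:model}
In the \emph{Gaussian model}, $D_{ij}$ is the sum of a centre for class $i$ and a noise matrix. All entries of all centres and noise matrices are independent centred Gaussians. The noise entries have variance $1$, and an entry of type $(a,b)$ of a centre has variance $(\beta_{ab}-1)/s$.
\end{definition}

In this model $\cS_b$ and $\cS_w$ are independent Wishart matrices with means $\Sigma$ and $I$.

For $Q\succeq0$ of trace $d'$, let $Q^{(b)}$ be the sum of its diagonal entries of type $b$. Then $I[Q]=d'I$ and
\begin{equation}\label{eq:pop}
\Sigma[Q]=d'\lambda(Q)I+\diag(\kappa(Q)I_r,0),\qquad \lambda(Q)=\frac{\beta_{01}Q^{(1)}+\beta_{00}Q^{(0)}}{d'},
\end{equation}
where $\kappa(Q)=\sum_b(\beta_{1b}-\beta_{0b})Q^{(b)}>0$. When $Q=\diag(I_{r'},YY^\top)$ for an $n'\times k'$ frame $Y$, the number $\lambda(Q)$ does not depend on $Y$. This value and its counterpart for the second mode are the \emph{background eigenvalues}
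\begin{equation}\label{eq:lambda}
\lambda=\frac{r'\beta_{01}+k'\beta_{00}}{d'},\qquad \lambda'=\frac{r\beta_{10}+k\beta_{00}}{d}.
\end{equation}

\subsection{A perturbation lemma}
Let $\Xi_b,\Xi_w$ be symmetric operators, let $Q_0\succeq0$ have trace $d'$, and let the subscript ``bg'' denote the diagonal block on the background coordinates. For frames $X\in\R^{n\times k}$ and $Y\in\R^{n'\times k'}$, put
\begin{align*}
B(Y)&=\bigl((\Xi_b-\lambda\Xi_w)[\diag(I_{r'},YY^\top)]\bigr)_{\rm bg},\\
B'(X)&=\bigl((\Xi_b-\lambda'\Xi_w)[\diag(I_r,XX^\top)]'\bigr)_{\rm bg},\\
B_0&=\bigl((\Xi_b-\lambda(Q_0)\Xi_w)[Q_0]\bigr)_{\rm bg}.
\end{align*}
A \emph{best-response sequence} is a sequence of frames in which $X_1$ is dominant for $B_0$, $Y_t$ is dominant for $B'(X_t)$, and $X_{t+1}$ is dominant for $B(Y_t)$.

\begin{lemma}\label{lem:pert}
Fix the dimensions and $T$. Let $\eta\downarrow0$ along a sequence, and suppose that
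\[
\cS_b=\Sigma+\eta\Xi_b+o(\eta),\qquad \cS_w=I+\eta\Xi_w+o(\eta),\qquad R_0R_0^\top\to Q_0 .
\]
Then there are a subsequence and a best-response sequence such that
\[
L_tL_t^\top\to\diag(I_r,X_tX_t^\top),\qquad R_tR_t^\top\to\diag(I_{r'},Y_tY_t^\top),\qquad 1\le t\le T+1,
\]
and
\begin{equation}\label{eq:gain}
\frac{g_t}{\eta}\to\frac1{d'}\ip{B(Y_t)}{X_{t+1}X_{t+1}^\top-X_tX_t^\top},\qquad1\le t\le T.
\end{equation}
\end{lemma}

\begin{proof}
Consider Step 1 with a convergent input $Q=Q(\eta)$. Put $W=\cS_w[Q]=d'I+O(\eta)$, and let $B$ be the limit of $((\Xi_b-\lambda(Q)\Xi_w)[Q])_{\rm bg}$. By \eqref{eq:pop},
\[
C:=W^{-1/2}\bigl(\cS_b[Q]-\lambda(Q)W\bigr)W^{-1/2}
=\frac1{d'}\begin{bmatrix}\kappa(Q)I_r+O(\eta)&O(\eta)\\O(\eta)&\eta B+o(\eta)\end{bmatrix}.
\]
The spectra of the diagonal blocks are separated. Hence an orthogonal similarity of the form $I+O(\eta)$ removes the off-diagonal blocks and changes the diagonal blocks by $O(\eta^2)$.

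The column space of the new $L$ is therefore within $O(\eta)$ of that of $\diag(I_r,X)$, where $X=X(\eta)$ is dominant for a matrix $B+o(1)$. Every limit point of $X(\eta)$ is dominant for $B$. Under each scaling convention $L^\top L=I+O(\eta)$, so $LL^\top=\diag(I_r,XX^\top)+O(\eta)$. Step 2 is symmetric, and the first assertion follows by induction.

Now take $Q=R_tR_t^\top$, and let $L$ be $L_t$ or $L_{t+1}$, with its frame $X(\eta)$. The orthogonal projector $P$ onto the column space of $W^{1/2}L$ equals $\diag(I_r,XX^\top)+O(\eta)$. Its leading block is $I_r+O(\eta^2)$, since $I-P=(I-P)^2$. Thus, with $C_{11}$ the leading block of $C$,
\[
J(L;R_t)=d\lambda(Q)+\tr(PC)=d\lambda(Q)+\tr C_{11}+\frac{\eta}{d'}\ip{B(Y_t)}{XX^\top}+o(\eta).
\]
Subtracting the two expansions gives \eqref{eq:gain}.
\end{proof}

The surplus directions thus play a game with payoffs $\Xi_b-\lambda\Xi_w$ and $\Xi_b-\lambda'\Xi_w$. When $\lambda\ne\lambda'$, these two operators can be prescribed independently.

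\subsection{Data without fixed points}

\begin{theorem}\label{thm:finite}
Let $1\le d<N$, $1\le d'<N'$, $c>NN'$ and $s\ge2$.
\begin{enumerate}
\item[(i)] If $d=d'=1$, Algorithm~\ref{alg} has a fixed point for all data with $\cS_w\succ0$.
\item[(ii)] Otherwise there is a nonempty open set of data with $\cS_w\succ0$ on which, for every initial guess, $\sin\angle(L_{t+1},L_t)\ge1/2$ for all $t\ge2$. In particular, there is no fixed point.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Both half-steps maximize $\tr(\cS_b(LL^\top\otimes RR^\top))/\tr(\cS_w(LL^\top\otimes RR^\top))$. A joint maximizer over unit vectors is a fixed point.

(ii) Take $k=k'=1$. Then $n,n'\ge2$ and $r+r'\ge1$, so the $\beta_{ab}$ can be chosen with $\lambda\ne\lambda'$. Identify the planes spanned by the first two background coordinates of the two modes, and let $P_\circ,Q_\circ$ be the corresponding $2\times2$ blocks of $P,Q$. Choose $\Xi_b,\Xi_w$ so that
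\begin{align*}
\tr\bigl((\Xi_b-\lambda\Xi_w)(P\otimes Q)\bigr)&=\ip{P_\circ}{Q_\circ},\\
\tr\bigl((\Xi_b-\lambda'\Xi_w)(P\otimes Q)\bigr)&=2\tr P\,\tr Q_\circ-\ip{P_\circ}{Q_\circ}.
\end{align*}
In every best-response sequence, $Y_1$ lies in the plane, whatever $X_1$ is. Then $X_2=\pm Y_1$, the vector $Y_2$ lies in the plane and is orthogonal to $X_2$, and $X_3=\pm Y_2$. Hence $X_3\perp X_2$.

The set of possible matrices $R_0R_0^\top$ is compact. By Lemma~\ref{lem:pert}, there are therefore a small $\eta>0$ and a neighbourhood of $(\Sigma+\eta\Xi_b,I+\eta\Xi_w)$ on which $\sin\angle(L_3,L_2)\ge1/2$ for every $R_0$. Restarting from $R_{t-2}$ gives the bound for all $t\ge2$. Finally, the scatter operators depend continuously on the data, and every positive definite pair is attained because $c-1\ge NN'$ and $c(s-1)\ge NN'$.
\end{proof}

\subsection{The limiting Gaussian game}\label{sec3.4}
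In the Gaussian model, the central limit theorem shows that $\sqrt c\,(\cS_b-\Sigma,\cS_w-I)$ converges in law, as $c\to\infty$, to a pair $(\Xi_b,\Xi_w)$ of independent centred Gaussian operators. For symmetric $\Theta$,
\[
\operatorname{Var}\tr(\Xi_b\Theta)=2\tr(\Sigma\Theta\Sigma\Theta),\qquad \operatorname{Var}\tr(\Xi_w\Theta)=\frac{2}{s-1}\tr\Theta^2 .
\]
Put $\sigma^2=2\beta_{00}^2+2\lambda^2/(s-1)$, and define $\sigma'$ in the same way from $\lambda'$. Comparing covariances gives $B(Y)=\sigma\sqrt{n/2}\,A(Y)$ and $B'(X)=\sigma'\sqrt{n'/2}\,A'(X)$, where
\begin{equation}\label{eq:game}
A(Y)=\sqrt{\tfrac2n}\bigl(\phi F+G(YY^\top)\bigr),\qquad A'(X)=\sqrt{\tfrac2{n'}}\bigl(\phi'F'+G'(XX^\top)\bigr).
\end{equation}
Here $F,F'$ are standard Gaussian vectors of $\Sym_n,\Sym_{n'}$, and $\phi,\phi'\ge0$ do not depend on $n,n'$. The linear maps $G:\Sym_{n'}\to\Sym_n$ and $G':\Sym_n\to\Sym_{n'}$ have the following law. For orthonormal bases $(E_p)$ and $(E'_q)$, the pairs
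\begin{equation}\label{eq:pairs}
\bigl(\ip{G(E'_q)}{E_p},\ \ip{G'(E_p)}{E'_q}\bigr)
\end{equation}
are independent centred Gaussian pairs with unit variances and correlation
\begin{equation}\label{eq:rho}
\varrho=\frac{2\beta_{00}^2+2\lambda\lambda'/(s-1)}{\sigma\sigma'}\in(0,1].
\end{equation}
The three objects $F$, $F'$ and $(G,G')$ are independent. By the Cauchy--Schwarz inequality, $\varrho=1$ if and only if $\lambda=\lambda'$.

From now on $n\to\infty$ and $n'/n\to\zeta\in(0,\infty)$. A union bound over $1/8$-nets of the unit spheres, applied to the bilinear and four-linear Gaussian forms involved, shows that with probability tending to one
\begin{equation}\label{eq:norm}
\|F\|_2+\|F'\|_2+\sup_{\|y\|=1}\|G(yy^\top)\|_2+\sup_{\|x\|=1}\|G'(xx^\top)\|_2=O(\sqrt n).
\end{equation}
On this event $\|A(Y)\|_2,\|A'(X)\|_2\le C_0$ for all frames, with a constant $C_0$.

\section{A lower bound for the limiting game}\label{sec4}

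In this section we study \eqref{eq:game} for arbitrary fixed $\phi,\phi'\ge0$, $k,k'\ge1$ and $0<\varrho<1$. Put
\[
\gamma=\varrho\sqrt\zeta,\qquad\gamma'=\varrho/\sqrt\zeta,\qquad\text{so that}\quad\gamma\gamma'=\varrho^2 .
\]

\subsection{Adaptive procedures}

\begin{definition}\label{def:proc}
A \emph{procedure of length $\ell$} chooses orthonormal vectors $v_1,v_2,\ldots\in\R^n$ and $w_1,w_2,\ldots\in\R^{n'}$, $\ell$ in total, in a prescribed order. It starts with a possibly empty list of deterministic vectors $w_i$, whose span is denoted by $\WW$. It then receives initial information. This is any random variable that determines $F$, $F'$ and the pairs \eqref{eq:pairs} with $E'_q\in\Sym(\WW)$, and that is independent of the pairs with $E'_q\perp\Sym(\WW)$.

Each further vector is a measurable function of what is known. After each choice, the procedure learns $G$ on $\Sym(\spn\{w_i\})$ and $G'$ on $\Sym(\spn\{v_i\})$.
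\end{definition}

A procedure thus knows the full matrices $A(Y)$ and $A'(X)$ for all frames in the spans chosen so far. The subspace $\WW$ will account for the initial guess. The \emph{$\WW$-block} of a matrix is its orthogonal projection onto $\Sym(\WW)$.

From here on, $E_1,E_2,\dots$ denote the orthonormal matrices $v_iv_i^\top$ and $(v_iv_j^\top+v_jv_i^\top)/\sqrt2$, $i<j$, in order of availability. Define $E'_1,E'_2,\dots$ from the $w_i$ in the same way. Reveal the matrices $G'(E_p)$ and $G(E'_q)$ one at a time. Write $p\prec q$ if $G'(E_p)$ is revealed before $G(E'_q)$, and $q\prec p$ otherwise.

\begin{lemma}\label{lem:cond}
Let $Z_0=\sqrt{2/n}\,F$ and $Z'_0=\sqrt{2/n'}\,F'$. There are GOE matrices $Z_q$ and $Z'_p$, $p,q\ge1$, generated when $G(E'_q)$ and $G'(E_p)$ are revealed, with the following properties. All the $Z_q$ and $Z'_p$ are independent. Each one that is not part of the initial information is independent of everything preceding it. Uniformly over frames $X,Y$ in the final spans,
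\begin{equation}\label{eq:onsager}
A(Y)=\phi Z_0+\sum_{q\ge1}\ip{E'_q}{YY^\top}Z_q+\gamma\sum_{p\ge1}\ip{Z'_p}{YY^\top}E_p+o_P(1).
\end{equation}
The symmetric formula holds for $A'(X)$ outside its $\WW$-block.
\end{lemma}

\begin{proof}
The observed linear functionals are chosen as functions of earlier observations. Hence, by induction, the conditional law of $(G,G')$ is the same as if they had been fixed in advance.

Consider a new matrix $G(E'_q)$. For $p\prec q$, the second member of the pair \eqref{eq:pairs} is known, so the first has conditional mean $\varrho\ip{G'(E_p)}{E'_q}$ and variance $1-\varrho^2$. All other coordinates are standard Gaussian, and the coordinates are conditionally independent. Therefore
\begin{equation}\label{eq:cond}
G(E'_q)=\tilde Z_q+\sum_{p\prec q}\Bigl(\varrho\ip{G'(E_p)}{E'_q}+\bigl(\sqrt{1-\varrho^2}-1\bigr)\ip{\tilde Z_q}{E_p}\Bigr)E_p,
\end{equation}
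where $\tilde Z_q$ is standard Gaussian and independent of the past. For $E'_q\in\Sym(\WW)$, put $\tilde Z_q=G(E'_q)$. The symmetric formula holds for $G'(E_p)$ outside the $\WW$-block, which is known from the start. We fill the $\WW$-block of $\tilde Z'_p$ with independent Gaussians.

Put $Z_q=\sqrt{2/n}\,\tilde Z_q$ and $Z'_p=\sqrt{2/n'}\,\tilde Z'_p$. If $p\prec q$, then $G'(E_p)-\tilde Z'_p$ is a combination of matrices $E'_i$ that precede $E'_q$, so $\ip{G'(E_p)}{E'_q}=\ip{\tilde Z'_p}{E'_q}$. Moreover, $\ip{\tilde Z_q}{E_p}$ is standard normal if $p\prec q$, and $\ip{\tilde Z'_p}{E'_q}$ is standard normal if $q\prec p$. After multiplication by $\sqrt{2/n}$, we may therefore drop the last term of \eqref{eq:cond} and extend the sum to all $p$. This gives \eqref{eq:onsager}.
\end{proof}

\subsection{Passage to Hilbert space}\label{sec4.2}
A procedure may compute exact eigenvectors, or any other function of the matrices it has seen. The next lemma shows that all such vectors can be imitated in Fock space.

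\begin{lemma}\label{lem:transfer}
Let $(Z_q)$ be a fixed finite number of independent GOE matrices, and let $j_1\le\dots\le j_m$ be fixed. Let $v_1,\dots,v_m$ be random orthonormal vectors such that, for each $i$, the family $(v_1,\dots,v_i,(Z_q)_{q<j_i})$ is independent of $(Z_q)_{q\ge j_i}$. For every $\delta>0$, with probability tending to one, there are orthonormal vectors $\hat v_i\in\FF_{j_i}$ such that the Gram matrices of $(v_i,Z_qv_i)_{i,q}$ and $(\hat v_i,z_q\hat v_i)_{i,q}$ differ by at most $\delta$.
\end{lemma}

\begin{proof}
The proof has three stages.

(i) \emph{Averaging over later letters.} Define a linear map $\mathrm E_j$ on polynomials as follows. It fixes the monomials that contain only letters below $j$. If $\mm=\mm_0z_q\mm_1$, where $z_q$ is the first factor with $q\ge j$, put
\[
\mathrm E_j\mm=\sum_{\mm_1=\mm_2z_q\mm_3}\vac(\mm_2)\,\mathrm E_j(\mm_0\mm_3).
\]
For $h,\tilde h\in\FF_j$ we have $\ip h{\mm(z)\tilde h}=\ip h{(\mathrm E_j\mm)(z)\tilde h}$. Indeed, move the factors onto $h$ from left to right. The factor $z_q$ must prefix the letter $q$. This letter has to be removed by a later factor $z_q$, and the factors in between contribute $\vac(\mm_2)$.

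Next let $v,\tilde v$ be unit vectors that, together with $(Z_q)_{q<j}$, are independent of $(Z_q)_{q\ge j}$. Then
\begin{equation}\label{eq:avg}
\ip v{\mm(Z)\tilde v}=\ip v{(\mathrm E_j\mm)(Z)\tilde v}+o_P(1).
\end{equation}
To see this, condition on the vectors and the earlier matrices. By the Gaussian Poincar\'e inequality, the conditional variance of the left side has mean $O(1/n)$. By integration by parts in $Z_q$, its conditional mean equals that of
\[
\sum_{\mm_1=\mm_2z_q\mm_3}\Bigl(\tfrac1n\tr(\mm_2)\ip v{\mm_0\mm_3\tilde v}+\tfrac1n\ip v{\mm_0\mm_2^\top\mm_3\tilde v}\Bigr),
\]
with the monomials evaluated at $Z$. Theorem~\ref{thm:strong} and induction on the degree give \eqref{eq:avg}.

(ii) \emph{Transfer of inequalities.} Let $\Phi$ be a self-adjoint $m\times m$ matrix of polynomials such that $\sum_{i,l}\ip{h_i}{\Phi_{il}(z)h_l}\ge0$ for all $h_i\in\FF_{j_i}$. We prove by induction on $m$ that
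\begin{equation}\label{eq:transfer}
\sum_{i,l}\ip{v_i}{\Phi_{il}(Z)v_l}\ge-o_P(1).
\end{equation}
The case $m=0$ is empty. By (i) we may replace $\Phi$ by $\mathrm E_{j_m}\Phi$ and work on $\FF_{j_m}$. There $\Phi_{mm}(z)\succeq0$.

Add $\varepsilon>0$ to this entry, and let $\Psi_0$ be the resulting Schur complement. Its entries are norm limits of polynomials. Minimizing over $h_m\in\FF_{j_m}$ shows that the quadratic form of $\Psi_0$ is nonnegative on $\FF_{j_1}\times\dots\times\FF_{j_{m-1}}$. Choose a self-adjoint polynomial matrix $\Psi$ with $\Psi_0\preceq\Psi(z)\preceq\Psi_0+\varepsilon I$. Then
\[
\Phi(z)+\varepsilon I\succeq\diag(\Psi(z),0)\quad\text{on }(\FF_{j_m})^m .
\]
By \eqref{eq:pos} and the induction hypothesis for $\Psi$, the left side of \eqref{eq:transfer} is at least $-m\varepsilon-o_P(1)$. Since $\varepsilon$ is arbitrary, \eqref{eq:transfer} follows.

(iii) \emph{Separation.} The Gram matrices of the families $(h_i,z_qh_i)$, $h_i\in\FF_{j_i}$, form a convex cone, because $L^2[0,1]$ is isometric to the direct sum of two copies of itself. By (ii), each linear functional that is nonnegative on this cone is at least $-o_P(1)$ at the Gram matrix of $(v_i,Z_qv_i)$. With probability tending to one, that matrix lies in a fixed compact set. By separation and a finite covering, its distance to the cone is therefore $o_P(1)$.

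The approximating vectors $h_i$ are nearly orthonormal. The Gram--Schmidt process changes them only slightly and respects the nested spaces $\FF_{j_i}$.
\end{proof}

We now build one pair of spaces that serves for all procedures of all lengths. Let $\HH_0=\HH'_0=L^2[0,1]$, and define recursively
\begin{gather*}
\KK_i=\R\oplus\Sym^2\HH_i,\qquad\KK'_i=\R\oplus\Sym^2\HH'_i,\\
\HH_{i+1}=\HH_0\oplus(\KK'_i\otimes\HH_i),\qquad\HH'_{i+1}=\HH'_0\oplus(\KK_i\otimes\HH'_i).
\end{gather*}
Here $\Sym^2$ denotes the symmetric tensors in the Hilbert tensor square. These spaces increase with $i$. Let $\HH,\HH',\KK,\KK'$ be the completions of their unions. The inclusions of the second summands give isometries
\[
U:\KK'\otimes\HH\to\HH,\qquad U':\KK\otimes\HH'\to\HH',
\]
whose ranges are orthogonal to $\HH_0$ and $\HH'_0$, respectively.

For $0\le u\le1$, let $P_u$ act on $\HH_0$ as multiplication by the indicator of $[0,u]$, and let $P'_u$ be the identity on $\HH'_0$. Extend them recursively by
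\begin{equation}\label{eq:inter}
P_uU=U(\hat P'_u\otimes P_u),\qquad P'_uU'=U'(\hat P_u\otimes P'_u),\qquad\text{where }\hat P=1\oplus(P\otimes P).
\end{equation}
By induction, $P_u$ and $P'_u$ are orthogonal projectors that are nondecreasing and strongly continuous in $u$. Moreover, $P_0=0$, $P_1=I$ and $P'_1=I$.

For orthonormal families $X=(x_1,\dots,x_k)$ in $\HH$ and $Y=(y_1,\dots,y_{k'})$ in $\HH'$, put
\[
\psi=\phi\oplus\sum_jy_j\otimes y_j\in\KK',\qquad\psi'=\phi'\oplus\sum_ix_i\otimes x_i\in\KK .
\]
Write $h\odot x=h\otimes x+x\otimes h$. Define a bounded operator $\hat A(Y)$ on $\HH$ by
\begin{equation}\label{eq:Ahat}
\ip h{\hat A(Y)x}=\ip h{U(\psi\otimes x)}+\ip x{U(\psi\otimes h)}+\gamma\sum_j\ip{y_j}{U'((h\odot x)\otimes y_j)},
\end{equation}
and define $\hat A'(X)$ symmetrically. We shall see that \eqref{eq:Ahat} is the counterpart of \eqref{eq:onsager}.

\subsection{Absence of approximate stationary points}

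\begin{lemma}\label{lem:rigid}
Let $\Pi$ be the orthogonal projector of $\HH'$ onto $(\HH'_0)^\perp$. For every $C_0>0$ there is $\varepsilon_0>0$ such that
\[
\|\hat A(Y)X-X\Lambda\|_F+\|\Pi(\hat A'(X)Y-Y\Lambda')\|_F\ge2\varepsilon_0
\]
for all orthonormal families $X,Y$ and all square matrices $\Lambda,\Lambda'$ of norm at most $C_0$.
\end{lemma}

\begin{proof}
Suppose that the left side tends to zero along a sequence. We derive a contradiction in three stages.

(i) \emph{An exact solution.} For each member of the sequence, the function
\[
u\mapsto\|(I-P_u)X\|_F^2+\|(I-P'_u)Y\|_F^2
\]
is continuous and nonincreasing. It is at least $1$ at $u=0$ and vanishes at $u=1$. For each $\tau\in(0,1)$, select the least $u$ at which it equals $\tau$.

Pass to the Hilbert space ultrapowers along a free ultrafilter, keeping the same notation. The maps $U,U'$ are defined termwise on elementary tensors. They preserve inner products, so they extend to isometries. We obtain orthonormal families $X,Y$ and projectors $P^\tau,P'^\tau$ that satisfy \eqref{eq:inter} and increase as $\tau$ decreases. The Gram matrices
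\[
M_\tau=X^*(I-P^\tau)X,\qquad M'_\tau=Y^*(I-P'^\tau)Y
\]
satisfy $\tr M_\tau+\tr M'_\tau=\tau$. Put $\LL=\ker P^\tau\cap X^\perp$ and $\LL'=\ker P'^\tau\cap Y^\perp$. Since $\Lambda,\Lambda'$ are bounded and $\ker P'_u\perp\HH'_0$, we have
\begin{equation}\label{eq:stat}
\ip h{\hat A(Y)x_i}=0\quad(h\in\LL),\qquad\ip{h'}{\hat A'(X)y_j}=0\quad(h'\in\LL').
\end{equation}

Let $\alpha_i=\psi\otimes x_i-\hat P'^\tau\psi\otimes P^\tau x_i$, so that $U\alpha_i=(I-P^\tau)U(\psi\otimes x_i)$. Put
\[
\omega=\|\psi\|^2>0,\qquad\nu_\tau=\|\psi\|^2-\|\hat P'^\tau\psi\|^2=\tr\bigl(2M'_\tau-(M'_\tau)^2\bigr).
\]
The Gram matrix of the $\alpha_i$ is
\begin{equation}\label{eq:gram}
\omega I-(\omega-\nu_\tau)(I-M_\tau)=\omega M_\tau+\nu_\tau(I-M_\tau).
\end{equation}

(ii) \emph{Rigidity.} Since $\varrho<1$, we can fix $\tau_0\in(0,1)$ with $(2-\tau_0)(1-\tau_0)>2\varrho^2$. We claim that, for every $\tau\le\tau_0$,
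\begin{equation}\label{eq:rigid}
M_\tau\succ0,\qquad\spn\{U\alpha_i\}=\spn\{(I-P^\tau)x_i\},
\end{equation}
and that the same holds for the second mode.

Orthogonal changes of basis in $X$ and $Y$ preserve \eqref{eq:stat} and \eqref{eq:rigid}. We may therefore assume that $M_\tau=\diag(e_i)$ and $M'_\tau=\diag(e'_j)$. Put $e=\sum e_i$, $e'=\sum e'_j$ and $\delta_i=(I-P^\tau)x_i$. The $\delta_i$ are mutually orthogonal. By \eqref{eq:gram}, so are the $\alpha_i$, and
\begin{equation}\label{eq:alpha}
\|\alpha_i\|^2\ge\omega e_i+(2-\tau)(1-\tau)e'.
\end{equation}
A bar denotes normalization to unit length, with $\bar0=0$. Define the following numbers:
\begin{itemize}
\item $\theta_i$ is the norm of the projection of $U\bar\alpha_i$ onto $\LL$;
\item $a_i$ is the norm of the projection of $U^*\bar\delta_i$ onto $\psi\otimes\LL$;
\item $b_{ij}$ is the norm of the projection of $U^*\bar\delta_i$ onto $(\LL'\odot y_j)\otimes x_i$.
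\end{itemize}
Define $\theta'_j,a'_j,b'_{ji}$ symmetrically.

The space $\LL$ is orthogonal to $X$ and $P^\tau X$, and $\LL'$ is orthogonal to $Y$ and $P'^\tau Y$. Hence the subspaces $\psi\otimes\LL$ and $(\LL'\odot y_j)\otimes x_i$ are orthogonal to one another and to every $\alpha_l$. Bessel's inequality gives
\[
a_i^2+\sum_jb_{ij}^2\le\|\bar\delta_i\|^2-\sum_l\ip{\bar\delta_i}{U\bar\alpha_l}^2 .
\]
On the other hand, $U\bar\alpha_l$ lies in $\ker P^\tau=\LL\oplus\spn\{\delta_i\}$, so
\[
\theta_l^2=\|\bar\alpha_l\|^2-\sum_i\ip{\bar\delta_i}{U\bar\alpha_l}^2 .
\]
By \eqref{eq:alpha}, $\delta_i\ne0$ implies $\alpha_i\ne0$. Summation therefore yields
\begin{equation}\label{eq:bessel}
\sum_i\Bigl(a_i^2+\sum_jb_{ij}^2\Bigr)\le\sum_i\theta_i^2 .
\end{equation}

Stationarity gives an inequality in the opposite direction. For $h\in\LL$, \eqref{eq:inter} shows that $U(\psi\otimes h)\in\ker P^\tau$ and $U'((h\odot x_i)\otimes y_j)\in\ker P'^\tau$. Thus \eqref{eq:stat} becomes
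\[
\ip h{U\alpha_i}+\ip{\delta_i}{U(\psi\otimes h)}+\gamma\sum_j\ip{\delta'_j}{U'((h\odot x_i)\otimes y_j)}=0 .
\]
Here $\|\psi\otimes h\|=\sqrt\omega\,\|h\|$ and $\|h\odot x_i\|=\sqrt2\,\|h\|$. Taking the supremum over $\|h\|\le1$, we get
\[
\|\alpha_i\|\theta_i\le\sqrt{\omega e_i}\,a_i+\gamma\sum_j\sqrt{2e'_j}\,b'_{ji}.
\]
Put $\mu_i=\gamma'a_i^2+\gamma\sum_j(b'_{ji})^2$. The Cauchy--Schwarz inequality and $\gamma\gamma'=\varrho^2$ give
\[
\gamma'\|\alpha_i\|^2\theta_i^2\le(\omega e_i+2\varrho^2e')\,\mu_i .
\]
By \eqref{eq:alpha} and the choice of $\tau_0$, it follows that $\gamma'\theta_i^2\le\chi_i\mu_i$ with $\chi_i\le1$, and with $\chi_i<1$ if $e'>0$. Symmetrically, $\gamma(\theta'_j)^2\le\chi'_j\mu'_j$, where $\mu'_j=\gamma(a'_j)^2+\gamma'\sum_ib_{ij}^2$. Adding $\gamma'$ times \eqref{eq:bessel} to $\gamma$ times its counterpart, we find
\[
\sum_i\mu_i+\sum_j\mu'_j\le\gamma'\sum_i\theta_i^2+\gamma\sum_j(\theta'_j)^2\le\sum_i\chi_i\mu_i+\sum_j\chi'_j\mu'_j .
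\]

Suppose that $e'>0$. Then all $\mu_i$ vanish, and hence so do all $\theta_i$. The $k$ nonzero orthogonal vectors $U\alpha_i$ therefore lie in $\spn\{\delta_i\}$. This proves \eqref{eq:rigid}, and in particular $e>0$. Symmetrically, $e>0$ implies the assertion for the second mode and $e'>0$. Since $e+e'=\tau>0$, the claim follows.

(iii) \emph{Comparison of levels.} By \eqref{eq:rigid} at $\tau_0$, there is a $k\times k$ matrix $K$ with
\[
(I-P^{\tau_0})U(\psi\otimes X)=(I-P^{\tau_0})XK .
\]
Applying $I-P^\tau$ shows that this identity holds for every $\tau\le\tau_0$ with the same $K$. Taking Gram matrices and using \eqref{eq:gram}, we obtain
\[
\mathcal L(M_\tau):=K^\top M_\tau K-\omega M_\tau=\nu_\tau(I-M_\tau)\succ0 .
\]
As $M_\tau\succ0$, every eigenvalue of $K$ has modulus greater than $\sqrt\omega$. Hence $\mathcal L$ has the inverse
\[
\mathcal L^{-1}(H)=\sum_{l\ge1}\omega^{l-1}(K^{-l})^\top HK^{-l},
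\]
which preserves positive definiteness. Consequently,
\[
\frac{\tr M_\tau}{\tr M'_\tau}=\Bigl(2-\frac{\tr((M'_\tau)^2)}{\tr M'_\tau}\Bigr)\tr\mathcal L^{-1}(I-M_\tau).
\]
This ratio is strictly less than $\xi:=2\tr\mathcal L^{-1}(I)$, and it tends to $\xi$ as $\tau\to0$. By symmetry, its reciprocal is strictly less than a number $\xi'$ and tends to $\xi'$. The inequalities give $\xi\xi'>1$, whereas the limits give $\xi\xi'=1$. This is a contradiction.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:game}
Let $0<\varrho<1$ and $C_0>0$. There is $\varepsilon_0>0$, depending only on $\varrho,\zeta,\phi,\phi',k,k',C_0$, with the following property. For every fixed $\ell$ and any procedures of length $\ell$, with probability tending to one as $n\to\infty$,
\begin{equation}\label{eq:res}
\|A(Y)X-X\Lambda\|_F+\|A'(X)Y-Y\Lambda'\|_F\ge\varepsilon_0
\end{equation}
for all $n\times k$ frames $X$ in $\spn\{v_i\}$, all $n'\times k'$ frames $Y$ in $\spn\{w_i\}$, and all $\Lambda,\Lambda'$ of norm at most $C_0$.
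\end{theorem}

\begin{proof}
There are finitely many orders of the choices and finitely many values of $\dim\WW$, so we may fix both. By Lemma~\ref{lem:cond}, Lemma~\ref{lem:transfer} applies to each mode separately. It provides orthonormal vectors $\hat v_i$ and $\hat w_i$ in two Fock spaces. Each of them involves only letters generated before the corresponding vector was chosen. In particular, the vectors that correspond to the deterministic basis of $\WW$ involve no letters.

We embed the two Fock spaces into $\HH$ and $\HH'$. The embeddings $\iota,\iota'$ are the identity on $L^2[0,1]$, and they are extended by
\[
\iota(\mathsf c_qh)=U(\hat E'_q\otimes\iota h),\qquad\iota'(\mathsf c'_ph')=U'(\hat E_p\otimes\iota'h').
\]
Here $\hat E_0$ and $\hat E'_0$ are the unit vectors of the summands $\R$. The tensors $\hat E_p$ and $\hat E'_q$ are formed from the $\iota\hat v_i$ and $\iota'\hat w_i$ just as $E_p$ and $E'_q$ are formed from the $v_i$ and $w_i$.

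When carried out in chronological order, this definition is not circular: a letter involves only earlier vectors, and a vector involves only earlier letters. By the same induction, the $\hat E_p$ and the $\hat E'_q$ are orthonormal, and $\iota,\iota'$ are isometries. We suppress them from the notation.

The operator $z_q$ is now the restriction of $U(\hat E'_q\otimes\cdot)+U(\hat E'_q\otimes\cdot)^*$. Furthermore, the vectors $\hat w_i$ are orthogonal to $U'(E\otimes h')$ whenever $E$ is orthogonal to all $\hat E_p$. For $Y$ in $\spn\{\hat w_i\}$, formula \eqref{eq:Ahat} therefore reads
\[
\hat A(Y)=\phi z_0+\sum_{q\ge1}\sum_j\ip{\hat E'_q}{y_j\otimes y_j}z_q+\gamma\sum_{p\ge1}\sum_j\ip{y_j}{z'_py_j}\hat E_p
\]
on $\spn\{\hat v_i\}$. This has the same form as \eqref{eq:onsager}. The same holds for the second mode.

Given frames $X,Y$ in the chosen spans, form the families with the same coefficients in the $\hat v_i$ and $\hat w_i$. Project the second residual in \eqref{eq:res} onto $\WW^\perp$. This does not increase its norm, and it removes the contribution of the $\WW$-block. By Lemma~\ref{lem:cond}, the two residual norms are then, up to $o_P(1)$, continuous functions of the two Gram matrices, the coefficients, $\Lambda$ and $\Lambda'$. With probability tending to one, all these arguments lie in a fixed compact set.

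The same functions give the corresponding residual norms in $\HH$ and $\HH'$. Their sum is at least $2\varepsilon_0$ by Lemma~\ref{lem:rigid}, since the image of $\WW$ lies in $\HH'_0$. It remains to take $\delta$ small enough in Lemma~\ref{lem:transfer}.
\end{proof}

\begin{remark}
The constant $\varepsilon_0$ does not depend on $\ell$. Damping, averaging, extrapolation, random restarts and subspace acceleration are all procedures in the sense of Definition~\ref{def:proc}, provided they use only the matrices \eqref{eq:game}. Methods that also apply the adjoints of $G$ and $G'$ are not covered.
\end{remark}

\section{The dichotomy for Gaussian data}\label{sec5}

We say that an event holds \emph{asymptotically} if its probability satisfies $\lim_{n\to\infty}\liminf_{c\to\infty}\Pr=1$.

\begin{theorem}\label{thm:main}
Consider the Gaussian model of Definition~\ref{def:model} with fixed $s\ge2$, $\beta_{ab}$, $r,r'\ge0$, $d>r$ and $d'>r'$, and let $n'/n\to\zeta\in(0,\infty)$. There are constants $\varepsilon,C>0$, depending only on these parameters, such that the following holds for every fixed $T$ and any deterministic initial guesses $R_0=R_0(n)$ in Algorithm~\ref{alg}.
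\begin{enumerate}
\item[(i)] If the background eigenvalues \eqref{eq:lambda} satisfy $\lambda\ne\lambda'$, then asymptotically, for all $t=1,\dots,T$,
\[
\sin\angle(L_{t+1},L_t)\ge\varepsilon,\qquad\sin\angle(R_{t+1},R_t)\ge\varepsilon,\qquad\varepsilon\le\sqrt{c/n}\;g_t\le C .
\]
\item[(ii)] If $\lambda=\lambda'$, then asymptotically $\displaystyle\sum_{t=1}^T\sqrt{c/n}\;g_t\le C$.
\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $n$, Skorokhod's representation theorem lets us assume that the convergence in Section~\ref{sec3.4} is almost sure. Apply Lemma~\ref{lem:pert} with $\eta=c^{-1/2}$ to every subsequence, and then use Fatou's lemma. It suffices to prove the corresponding bounds, with slightly better constants, for all best-response sequences, with probability tending to one as $n\to\infty$. By \eqref{eq:gain}, the limit of $\sqrt{c/n}\,g_t$ is
\[
\frac{\sigma}{\sqrt2\,d'}\ip{A(Y_t)}{\Delta_t},\qquad\Delta_t=X_{t+1}X_{t+1}^\top-X_tX_t^\top .
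\]

(i) Here $0<\varrho<1$ by \eqref{eq:rho}. We first show that a best-response sequence is generated by a procedure. Let $\WW\subset\R^{n'}$ be a $d'$-dimensional subspace that contains the background parts of the columns of $R_0$. As initial information, take $F'$ together with the compressions of $\Xi_b$ and $\Xi_w$ to $\R^n\otimes(\R^{r'}\oplus\WW)$. The covariance formulas of Section~\ref{sec3.4} show that this is admissible in Definition~\ref{def:proc}. It determines $B_0$.

Whenever a frame $X_t$ or $Y_t$ has been computed, add $k$ or $k'$ vectors so that the corresponding span contains it. The next payoff matrix is then known. Doing this for $t\le T+1$ defines a procedure of length $\ell=d'+(T+1)(k+k')$.

For $n,n'\ge2\ell$, these frames are almost surely unique up to changes of basis. Indeed, $B_0$ has a density and hence a simple spectrum. Suppose that $X_t$ is not contained in the span of the earlier $v_i$, as is the case for $t=1$. Then $X_tX_t^\top$ has a nonzero coefficient on a new $E_p$. By the counterpart of \eqref{eq:cond}, the entries of $A'(X_t)$ outside its known $\WW$-block have a conditional density. This has two consequences.
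\begin{itemize}
\item The spectrum of $A'(X_t)$ is almost surely simple, because its discriminant is a nonzero polynomial in those entries. To see that it is nonzero, diagonalize the $\WW$-block and complete it to a direct sum of blocks of orders two and one with distinct eigenvalues.
\item The block of $A'(X_t)$ that maps the span of the earlier $w_i$ into its orthogonal complement is almost surely injective. Hence $Y_t$ is not contained in that span.
\end{itemize}
The same reasoning applies to $A(Y_t)$, and uniqueness follows by induction.

Now work on the event \eqref{eq:norm}, and apply Theorem~\ref{thm:game} to $(X_t,Y_t)$ with
\[
\Lambda=X_t^\top A(Y_t)X_t,\qquad\Lambda'=Y_t^\top A'(X_t)Y_t .
\]
The second residual vanishes. With $A=A(Y_t)$, the commutator therefore satisfies
\[
\|[A,X_tX_t^\top]\|_F^2=2\|AX_t-X_t\Lambda\|_F^2\ge2\varepsilon_0^2 .
\]
Let $H$ be $A$ minus its $k$-th largest eigenvalue times $I$. Take an eigenbasis of $A$ whose first $k$ vectors span the columns of $X_{t+1}$. In this basis $(\Delta_t)_{ii}=(\Delta_t^2)_{ii}$ for $i\le k$, and $(\Delta_t)_{ii}=-(\Delta_t^2)_{ii}$ for $i>k$. Hence $\ip A{\Delta_t}=\tr(|H|\Delta_t^2)$. Since $[A,X_tX_t^\top]=-[H,\Delta_t]$ and $\|H\|_2\le2C_0$, we conclude that
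\begin{equation}\label{eq:last}
\frac{\|[A,X_tX_t^\top]\|_F^2}{8C_0}\le\frac{\|H\Delta_t\|_F^2}{2C_0}\le\ip A{\Delta_t}\le4kC_0\|\Delta_t\|_2^2\le4kC_0 .
\end{equation}
This gives both bounds on the gain and the bound on the angle for $L$. The angle for $R$ is treated in the same way, using the pair $(X_{t+1},Y_t)$.

(ii) Here $\varrho=1$, so $G'$ is the adjoint of $G$. From $(X_1,Y_1)$ onwards, each half-step maximizes
\[
\Omega(X,Y)=\sqrt{\tfrac2n}\Bigl(\phi\ip F{XX^\top}+\phi'\ip{F'}{YY^\top}+\ip{G(YY^\top)}{XX^\top}\Bigr)
\]
in one argument. Thus $\sum_t\ip{A(Y_t)}{\Delta_t}\le2\sup|\Omega|$, which is bounded by a constant on the event \eqref{eq:norm}.
\end{proof}

\begin{remark}
Case (ii) requires the exact relation $r'(\beta_{01}-\beta_{00})/d'=r(\beta_{10}-\beta_{00})/d$. For example, when $r=r'\ge1$ and $d=d'$, any difference between the strengths of informative rows and informative columns leads to case (i). In that case no gain among the first $T$ falls below the fraction $\varepsilon/C$ of the first gain.

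By Lemma~\ref{lem:pert}, the informative subspaces are found in the first sweep, and it is the surplus directions that keep moving. More classes make the gains smaller but do not make the angles tend to zero.
\end{remark}

\begin{remark}
For $\varrho=1$, the proof of (ii) and \eqref{eq:last} show that $T$ sweeps produce a pair whose residual in \eqref{eq:res} is $O(T^{-1/2})$. The hypothesis $\varrho<1$ in Theorem~\ref{thm:game} is therefore sharp.
\end{remark}

\section{Conclusion}\label{sec6}

The two half-steps of alternating ratio-trace analysis weigh the within-class scatter by different eigenvalues. On suitable open sets of data, this mismatch removes all fixed points. In the Gaussian model, where the population within-class scatter is the identity, it turns sampling error into a game with different payoffs. The iteration then keeps taking steps of constant size over any fixed number of sweeps. In that game, the same obstruction applies to every method built from a bounded number of the players' own payoff matrices. This supports the use of a single objective for all modes, such as the trace ratio in \cite{LiWu,Wang}.

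Several questions remain. Theorem~\ref{thm:main} treats two modes and a fixed number of sweeps, and its constant $\varepsilon$ comes from a compactness argument. It does not exclude convergence after a number of sweeps that grows with the image size. Determining that number, and treating the regime in which the number of classes is comparable to the side length of the images, are natural next steps.

\end{document}
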